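# Information, Not Compute, Makes Adversarial Attacks Transferable

Claude

*Autonomous unpublished manuscript*

## Abstract

The known general route to transferable attacks gives the attacker quadratically more compute than its targets. We ask when one attacker of fixed polynomial size fools *all* polynomial-size defenders, including larger ones trained against it. This happens exactly when each defense can be broken separately by an efficient attack whose output carries $O(1)$ bits about that defense. The equivalence holds for classification and generation, up to an arbitrarily small loss in the attack's parameters and in the fraction of input lengths covered. The bound $O(1)$ cannot be relaxed.

We then show that such attacks are unavoidable on data generated from Gaussian noise, as soon as efficient models have an error floor. If every polynomial-size classifier has error at least $\varepsilon$ on a balanced binary task, then one efficient latent perturbation of norm $r$ makes all of them err with probability almost $\frac12\Phi(\Phi^{-1}(2\varepsilon)+r)$. This is optimal even for unbounded white-box attackers. We also treat generation with verifiable answers, undetectable attacks, and arbitrary token streams. No cryptographic primitive is assumed.

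## 1 Introduction

Adversarial inputs are often built on one model and used on another. Images crafted against one network fool networks the attacker has never seen (Szegedy et al., 2014; Liu et al., 2017). Jailbreaks optimized on small open language models have worked on much larger closed ones (Zou et al., 2023). In the second example the attacker has far less compute than its target. This matters to anyone who hopes to gain robustness by scaling up training or inference (Zaremba et al., 2025).

Gluch, Goldwasser and Struss (2025), henceforth GGS, ask when separate attacks on individual models can be merged into one attack on all of them. Extending Gluch, Turan, Nagarajan and Pokutta (2025), they prove that each learnable classification task has a Transferable Attack or an Adversarial Defense. The winner has size $O(S)$ and its opponents have size about $\sqrt S$.

Such an attack says nothing about a defender who outspends it. The dichotomy also does not say which alternative holds for a given task. Both papers exhibit attacks that fool all polynomial-size defenders, but only on tasks whose inputs contain ciphertexts. This leaves two questions.

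> *Question 1. When does one efficient attack fool every efficient defender, however much more compute the defender has?*
>
> *Question 2. Does this happen, with small perturbations, on tasks that were not designed for it?*

We answer the first with a characterization in terms of information. We use it to answer the second affirmatively, with the optimal perturbation size, in a standard model of data.

### 1.1 Model and Definitions

As in GGS, parties are non-uniform circuits, and a defender both answers an input and may flag it. An attack *$(c,s)$-fools* a defender if it causes error at least $c$ and moves the flag rate by at most $s$ from its natural value. Taking $s=1$ ignores the flags.

**Definition (Fully Transferable Attack, informal version of Definition 3.1).** A $(c,s)$-FTA is one polynomial-size attack that sees no model and $(c,s)$-fools every polynomial-size defender.

The defender is chosen after the attack. It may use adversarial training, secret weights, and any polynomial amount of inference-time compute.

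**Definition (Leakage, informal version of Definition 3.2).** The leakage of a white-box attack is the KL divergence of its output from a reference distribution that does not depend on the defense.

Leakage bounds the mutual information between the model and the adversarial input. The reference need not be efficiently samplable.

A *Gaussian task* has inputs $G(u,z)$, where $u$ is the content, such as a label, and $z\in\mathbb R^d$ is standard Gaussian noise. This is a conditional version of the model of Fawzi, Fawzi and Fawzi (2018). A *radius-$r$ attack* keeps $u$ and moves $z$ by at most $r$, while $z$ itself has norm about $\sqrt d$. If $G$ is $L$-Lipschitz in $z$, the input moves by at most $Lr$, up to digitization. With $\Phi$ the normal distribution function, we write

$$\Psi_r(p)=\Phi(\Phi^{-1}(p)+r).$$

### 1.2 Our Results

Below, $\delta>0$ is any constant. The attacks of Theorems 1–3 work on a set of input lengths of frequency $1-\delta$, in the sense of GGS, whose dichotomy has frequency $1/2$.

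**Any Task: Bounded Leakage Characterizes Transfer.**

**Theorem 1 (informal version of Theorem 4.1).** *Suppose each polynomial-size defense is $(c,s)$-broken by some polynomial-size white-box attack with leakage $O(1)$. Then the task has a $(c-\delta,s+\delta)$-FTA. Conversely, an FTA breaks every defense with leakage $0$.*

The attacks in the hypothesis may grow with their targets. The attack in the conclusion does not. The leakage condition is automatic when a bounded perturbation is followed by Gaussian sensor noise (Corollary 4.5). The theorem fails if the leakage tends to infinity, however slowly (Proposition 4.6).

**Gaussian Data: Transfer at the Optimal Radius.**

**Theorem 2 (informal version of Theorem 5.1 and Corollary 5.2).** *Suppose every polynomial-size model has error at least a constant $\varepsilon$ on a Gaussian task. For every constant $r$, there is a radius-$r$ FTA that causes error*

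1. *$\frac12\Psi_r(2\varepsilon)-\delta$, if the content is a uniform binary label;*
2. *$\Psi_r(\varepsilon)-\delta$, if the input is $G(z)$ and answers are efficiently verifiable.*

*Both bounds are optimal, even for an unbounded attacker that sees its target.*

For example, suppose no efficient classifier gets below $1\%$ error. Then one attack of radius $4$ gives every efficient classifier error above $48\%$, in any dimension.

| Result | Tasks | Fooled by one attack | Efficient | Small perturbation |
|---|---|---|---|---|
| GGS dichotomy | classification with no defense | smaller defenders | yes | no |
| GGS construction | built from encryption | all polynomial-size defenders | yes | no |
| Fawzi et al. | Gaussian | two given classifiers | no | yes |
| Beigi et al. | Gaussian | one given model | yes | yes |
| Theorem 2 | Gaussian, with an error floor | all polynomial-size defenders | yes | optimal |

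**Gaussian Data: Undetectable Attacks.**

**Theorem 3 (informal version of Corollary 5.7).** *In the binary setting, suppose no efficient test accepts at most an $\varepsilon$ fraction of one class and more than a $\beta$ fraction of all inputs. Then there is a $(\frac12-\beta-\delta,\ \beta+\delta)$-FTA of radius $\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\beta)$.*

This attack is both transferable and indistinguishable, as GGS require.

**Token Streams: An Explicit Attack from One Surrogate.**

**Theorem 4 (informal version of Theorem 6.1).** *Take any balanced binary task on streams of $n$ tokens. Let a surrogate have squared loss within $\eta$ of the best efficiently achievable loss $L_\infty$. An explicit online attack built from this surrogate gives every efficient defender error at least $\frac12-\sqrt\eta/L_\infty$. For small $\eta$ it overwrites $O(\sqrt{n\log(1/L_\infty)})$ tokens in expectation.*

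### 1.3 Discussion and Open Questions

GGS construct tasks on which inference-time compute improves robustness. Theorem 2 limits this effect on Gaussian data: to beat its bound, additional compute must lower the error on clean inputs.

The results have three main limitations.

- Theorems 1–3 are non-uniform, and the exponent of the attack's size depends on the task and on the constants. Theorem 5.1(b) gives explicit bounds against a fixed defender size.
- The Gaussian attack needs the latent code and oracle access to the generator. It is imperceptible only if the generator is smooth.
- An error floor is an assumption on the task. It may come from overlap between classes or from computational hardness.

> *Open Question 1. When can an attacker with only samples from the task match Theorem 2?*
>
> *Open Question 2. Can an attack with the exact optimal radius be computed efficiently from one surrogate?*

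### 1.4 Related Work

**Concentration of Measure.** Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019) and Dohmatob (2019) derive adversarial examples from concentration. Their perturbations depend on the classifier. Fawzi et al. also show that two classifiers that mostly agree share adversarial perturbations. Etesami et al. (2020) and Beigi et al. (2025) make concentration algorithmic, given oracle access to the target. We need a variant with the exact isoperimetric constant and bounded output density. Our proof of it is in the spirit of the stochastic arguments of Barthe and Maurey (2000) and Eldan (2015).

**Games and Transport.** Bose et al. (2020) model transfer as a min-max game. Optimal transport gives attacks on all classifiers when the classes are geometrically close (Bhagoji et al., 2019; Pydi and Jog, 2020). Those attacks need not be efficient, and they do not exploit errors caused by limited compute. Like GGS, we use the sparse strategies of Lipton and Young (1994).

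**Hardcore Distributions and Regularity.** Theorems 2 and 3 are geometric counterparts of the hardcore lemma (Impagliazzo, 1995) and the dense model theorem (Reingold et al., 2008). Dwork and Tankala (2025) construct simulators that fool distinguishers larger than themselves, for a growth rate fixed in advance. Błasiok et al. (2024) use the related fact that a bounded loss cannot drop often. Lemma 4.4 applies this idea to attacks, using the convexity behind information projections (Csiszár, 1975). Lemma 4.2 is the generalization bound of Russo and Zou (2016) and Xu and Raginsky (2017).

## 2 Technical Overview

### 2.1 Why the Attack Need Not Grow

*Proof sketch of Theorem 1.* Draw $k$ defenders from any distribution and attack their ensemble. An output with leakage $I$ cannot overfit $k\gg I$ independent draws, so it also fools a fresh draw. By the minimax theorem, for each $b$ some polynomial-size attack with leakage $I$ fools all defenders of size $n^b$.

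Among these attacks, take the one closest to the reference in KL divergence. As $b$ grows the constraints tighten, so the minimum divergence increases. It never exceeds $I$, so it levels off at some $b_0$. Strict convexity then forces all later minimizers to be close in total variation to the one at $b_0$. No amount of compute distinguishes statistically close distributions, so the attack at $b_0$ works against every larger size.

### 2.2 Hiding a Perturbation in the Noise

*Proof sketch of Theorem 2.* A perturbation in $\mathbb R^d$ can encode much information about a model. Leakage, however, counts only the perturbed point, and the randomness of the original point can mask the perturbation.

We split $z$ into small Gaussian increments and steer each toward the error region, using only earlier increments. A total drift of norm $r$ then changes the distribution by a likelihood ratio with second moment at most $e^{r^2}$, in any dimension. A suitable steering rule raises the probability of any region from $p$ to almost $\Psi_r(p)$. This gives optimal white-box attacks with constant leakage, and the previous argument makes them transfer.

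## 3 Preliminaries and Definitions

### 3.1 Notation

All maps are measurable and logarithms are natural. We use convexity of KL divergence, Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, and the Donsker–Varadhan inequality

$$\mathbb E_\nu F\le \mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^F.$$

The *frequency* of $N\subseteq\mathbb N$ is $\limsup_m|N\cap[m]|/m$.

### 3.2 Tasks and Parties

At length $n$, a task consists of:

- a random *environment* $\theta$, which determines a sample oracle available to all parties;
- a *natural distribution* on *challenges* $\omega$, which may depend on $\theta$;
- an *input* $x(\omega)\in\{0,1\}^n$, which is all that a defender sees of $\omega$;
- an error function $h(\theta,\omega,y)\in\{0,1\}$ on answers $y$.

The classification and generation tasks of GGS have $\omega=x$. A larger $\omega$ lets us record a label or a latent code.

A *defender* $B$ is a randomized Boolean circuit with sample access that maps an input to an answer and a flag. Circuits may draw uniformly from finite ranges. There are $2^{\mathrm{poly}(S)}$ defenders of size $S$. Let $\ell_B(\theta,\omega)$ and $\mathrm{fl}_B(\theta,\omega)$ be the probabilities that $B$ errs and that it flags. Let $\overline{\mathrm{fl}}_B$ be its flag rate on natural challenges.

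An *attack* $A$ is a circuit that outputs a challenge. We write $\nu_A$ for the resulting law of $(\theta,\omega)$. It *$(c,s)$-fools* $B$ if

$$\mathbb E_{\nu_A}\ell_B\ge c\qquad\text{and}\qquad|\mathbb E_{\nu_A}\mathrm{fl}_B-\overline{\mathrm{fl}}_B|\le s.$$

### 3.3 Full Transfer and Leakage

**Definition 3.1 (Fully Transferable Attack).** A polynomial-size family $(A_n)$ is a *$(c,s)$-FTA on $N\subseteq\mathbb N$* if, for every $b$ and all sufficiently large $n\in N$, the attack $A_n$ $(c,s)$-fools every defender of size $n^b$.

A *defense* is a circuit with sample access that outputs strings $\mathsf{pub}$ and $\mathsf{priv}$. The first describes a randomized model $f$ and a rule $R$, both circuits without oracles. The defense answers $x$ with $f(x)$ and flags it with $R(\mathsf{priv},x)$. We impose no accuracy requirement on it.

A *white-box attack* receives $\mathsf{pub}$. It *$(c,s)$-breaks* the defense if it causes error at least $c$ and moves the flag rate by at most $s$.

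**Definition 3.2 (Leakage).** A *reference* assigns to each $\theta$ a distribution $\mu_\theta$ on challenges. The *leakage* of a white-box attack is

$$\mathbb E_{\theta,\mathsf{pub}}\ \mathrm{KL}\big(\mathrm{law}(\omega\mid\theta,\mathsf{pub})\,\big\|\,\mu_\theta\big).$$

A task is *$(c,s)$-vulnerable on $N$ with leakage $I$* if there is one reference per length with the following property. For every $b$ there is an $a$ such that, for all large $n\in N$, every defense of size $n^b$ is $(c,s)$-broken by a white-box attack of size $n^a$ and leakage at most $I$.

We write $\mu$ for the joint law of $\theta$ and $\omega\sim\mu_\theta$. An attack that sees no model has leakage $\mathrm{KL}(\nu_A\|\mu)$.

## 4 Any Task: Bounded Leakage Characterizes Full Transfer

**Theorem 4.1 (Transfer).** *Fix constants $c,s\in[0,1]$, $I\ge0$ and $\delta\in(0,1)$, and a set $N$ of frequency $\varphi$.*

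1. *A task that is $(c,s)$-vulnerable on $N$ with leakage $I$ has a $(c-\delta,s+\delta)$-FTA on a subset of $N$ of frequency at least $\varphi-\delta$. The FTA is a mixture of the given white-box attacks, each run on a surrogate that the attacker trains itself.*
2. *A task with a $(c,s)$-FTA on $N$ is $(c,s)$-vulnerable on $N$ with leakage $0$.*

A *requirement* is a function $g(\theta,\omega)\in[-2,2]$. An attack *meets $g$ within $\delta$* if $\mathbb E_{\nu_A}g\ge-\delta$.

### 4.1 From Small Ensembles to All Defenders of One Size

**Lemma 4.2.** *Let $V_1,\dots,V_k$ be i.i.d. given $\theta$, and suppose $\mathbb E\,\mathrm{KL}(\mathrm{law}(\omega\mid\theta,V_1,\dots,V_k)\|\mu_\theta)\le I$. Let $g(V,\theta,\omega)\in[-2,2]$, and let $\bar g(\theta,\omega)$ be its mean over a fresh $V$. Then*

$$\mathbb E\Big[\frac1k\sum_jg(V_j,\theta,\omega)-\bar g(\theta,\omega)\Big]\le\sqrt{8I/k}.$$

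*Proof.* Call the bracket $\Delta$. If $\omega$ is instead drawn from $\mu_\theta$ independently of the $V_j$, Hoeffding's lemma gives $\mathbb Ee^{t\Delta}\le e^{2t^2/k}$. By Donsker–Varadhan, under the true law $t\,\mathbb E\Delta\le I+2t^2/k$. Optimize over $t>0$. ∎

**Lemma 4.3.** *Let $\mathcal G$ be a finite set of requirements and $k\ge8I/\delta^2$ a positive integer. Suppose that for each tuple in $\mathcal G^k$, some attack with leakage at most $I$ meets the average of the tuple within $\delta$. Then a uniform mixture of $O(\log(2|\mathcal G|)/\delta^2)$ of these attacks meets every $g\in\mathcal G$ within $3\delta$, and has leakage at most $I$.*

*If each attack has a density with second moment at most $C$ under $\mu$, then $\lceil4C/\delta^2\rceil$ attacks also suffice.*

*Proof.* Let $\pi$ be any distribution on $\mathcal G$. Draw a tuple from $\pi^k$ and run its attack. By Lemma 4.2, this meets $\mathbb E_{g\sim\pi}\,g$ within $2\delta$. The minimax theorem for the finite game between tuples and requirements therefore gives one mixture that meets every $g$ within $2\delta$.

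Sample $M$ attacks from this mixture. If $M$ is a large constant times $\log(2|\mathcal G|)/\delta^2$, then by Hoeffding's inequality and a union bound, some sample changes no expectation by more than $\delta$.

Under the second hypothesis, the expected squared $L^2(\mu)$ distance between the sample's average density and the mixture's density is at most $C/M$. For $M\ge4C/\delta^2$, some sample is thus within $\delta/2$ in $L^1(\mu)$, which suffices because $|g|\le2$.

The leakage bound follows from convexity. ∎

### 4.2 From Each Size to All Sizes

**Lemma 4.4.** *For each $n$, let $\mathcal G_n(1)\subseteq\mathcal G_n(2)\subseteq\cdots$ be sets of requirements, and let $\mathcal A_n$ be a class of attacks closed under mixing two attacks with a fair coin. Let $N$ have frequency $\varphi$, and let $I,\delta'\ge0$ and $\delta\in(0,1)$ be constants.*

*Suppose that for every $b$ there is an $a$ such that, for all large $n\in N$, some attack in $\mathcal A_n$ of size $n^a$ and leakage at most $I$ meets all of $\mathcal G_n(b)$ within $\delta'$.*

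*Then there are a polynomial-size family $A_n\in\mathcal A_n$ and a set $N'\subseteq N$ of frequency at least $\varphi-\delta$ such that, for every $b$ and all large $n\in N'$, the attack $A_n$ meets all of $\mathcal G_n(b)$ within $\delta'+\delta$.*

*Proof.* **The potential.** For $n\in N$, let $K_n(a,b)$ be the infimum of the leakage over attacks in $\mathcal A_n$ of size at most $n^a$ that meet $\mathcal G_n(b)$ within $\delta'$, truncated above at $I+1$. For $n\notin N$, put $K_n(a,b)=0$.

By a diagonal argument, there are $m_1<m_2<\cdots$ such that $|N\cap[m_i]|/m_i\to\varphi$ and

$$K(a,b)=\lim_i\frac1{m_i}\sum_{n\le m_i}K_n(a,b)$$

exists for all positive integers $a,b$. This limit is nonincreasing in $a$ and nondecreasing in $b$. Hence $K(b)=\inf_aK(a,b)$ is nondecreasing, and by hypothesis it is at most $I$.

**The attack.** Put $\eta=\delta^3/160$. Choose $b_0$ with $K(b_0)\ge\sup_bK(b)-\eta$. Choose $a_0$ with $K(a_0,b_0)\le K(b_0)+\eta$, large enough for the hypothesis at $b_0$. For large $n\in N$, let $A_n$ attain $K_n(a_0,b_0)$ to within $\eta$, and call its law $\nu_n$. This family has size $n^{a_0}$.

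**Comparison with a larger attack.** Fix $b\ge b_0$. Choose $a\ge a_0$ with $K(a,b)\le K(b_0)+2\eta$, large enough for the hypothesis at $b$. Let $\nu_n'$ be the law of an attack attaining $K_n(a,b)$ to within $\eta$.

For large $n\in N$, the fair mixture of the two attacks has size at most $n^{a+1}$ and meets $\mathcal G_n(b_0)$ within $\delta'$. Let $\bar\nu_n$ be its law. By Pinsker's inequality,

$$
\begin{aligned}
\tfrac12\mathrm{TV}(\nu_n,\nu_n')^2
&\le\tfrac12\mathrm{KL}(\nu_n\|\bar\nu_n)+\tfrac12\mathrm{KL}(\nu_n'\|\bar\nu_n)\\
&=\tfrac12\mathrm{KL}(\nu_n\|\mu)+\tfrac12\mathrm{KL}(\nu_n'\|\mu)-\mathrm{KL}(\bar\nu_n\|\mu)\\
&\le\tfrac12K_n(a_0,b_0)+\tfrac12K_n(a,b)+\eta-K_n(a+1,b_0).
\end{aligned}
$$

Averaging over $n$ and using $K(a+1,b_0)\ge K(b_0)$ gives

$$\limsup_i\frac1{m_i}\sum_{n\in N,\ n\le m_i}\mathrm{TV}(\nu_n,\nu_n')^2\le5\eta.$$

Let $E_b$ be the set of $n\in N$ at which $A_n$ fails to meet some member of $\mathcal G_n(b)$ within $\delta'+\delta$. Every large $n\in E_b$ has $\mathrm{TV}(\nu_n,\nu_n')>\delta/4$. By Markov's inequality,

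$$\limsup_i|E_b\cap[m_i]|/m_i\le80\eta/\delta^2=\delta/2.$$

The sets $E_b$ increase with $b$, so this also holds for $b<b_0$.

**One set of lengths.** Choose a subsequence $M_1<M_2<\cdots$ of $(m_i)$ with $|E_b\cap[M_b]|\le\delta M_b$, and put $M_0=0$. Obtain $N'$ from $N$ by removing $E_b\cap(M_{b-1},M_b]$ for every $b$. All removed lengths up to $M_b$ lie in $E_b$, so $N'$ has frequency at least $\varphi-\delta$. No $n\in N'$ above $M_{b-1}$ lies in $E_b$. ∎

### 4.3 Proof of the Transfer Theorem

*Proof of Theorem 4.1.* For part 1, let $\mathcal G_n(b)$ contain, for each defender $B$ of size at most $n^b$, the *error requirement* $\ell_B-c$ and the two *flag requirements* $s\pm(\mathrm{fl}_B-\overline{\mathrm{fl}}_B)$. Let $k=1+\lceil8I/\delta^2\rceil$ and fix a tuple in $\mathcal G_n(b)^k$. We turn the tuple into a defense.

- **Model.** Independently for $j=1,\dots,k$, pick a uniformly random error requirement from the tuple. Draw the samples and coins of its defender and hard-wire them, obtaining a circuit $V_j$. Publish the model that answers with a uniformly random $V_j$.
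- **Rule.** Let $\mathsf{priv}$ hold a uniformly random flag requirement from the tuple, with fresh samples and coins for its defender. The rule outputs that defender's flag, negated if the requirement has a minus sign.

If the tuple has no requirement of one kind, use a constant circuit for that part.

This defense has polynomial size, so a polynomial-size white-box attack $W$ with leakage at most $I$ breaks it. Let $A$ generate $\mathsf{pub}$ itself and run $W$ on it. By convexity, $A$ has leakage at most $I$.

Under $W$, the $V_j$ have average error at least $c$. By Lemma 4.2, $A$ meets the average of the tuple's error requirements within $\delta$. Given $\theta$, the string $\mathsf{priv}$ is independent of $\omega$. So the average flag requirement has expectation $s$ plus the change in the rule's flag rate, and this sum is nonnegative. Thus $A$ meets the average of the whole tuple within $\delta$.

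Since $\log|\mathcal G_n(b)|$ is polynomial, Lemma 4.3 gives a polynomial-size attack with leakage at most $I$ that meets $\mathcal G_n(b)$ within $3\delta$. Apply Lemma 4.4, with $\mathcal A_n$ the class of mixtures of the attacks $A$ above, and replace $\delta$ by $\delta/4$.

For part 2, training a polynomial-size defense and then running it is a polynomial-size defender. So the FTA breaks the defense while ignoring $\mathsf{pub}$. Take the FTA's own output law, given $\theta$, as the reference. ∎

### 4.4 Scope of the Leakage Condition

Let a clean signal $u\in\mathbb R^d$, with any side information, have an arbitrary distribution. Let the natural challenge be $(u,\,u+\sigma Z)$ for standard Gaussian $Z$, with the defender seeing a digitization of the second component. An *attack through noise* sees $u$, chooses $v$ with $\|v\|\le r$, and produces $(u,\,u+v+\sigma Z)$ for fresh $Z$.

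**Corollary 4.5.** *Let $r/\sigma$ be constant. Suppose that for each $b$ there is an $a$ such that, for large $n$, every defense of size $n^b$ is $(c,s)$-broken by a white-box attack through noise of size $n^a$. Then some attack through noise is a $(c-\delta,s+\delta)$-FTA on a set of frequency at least $1-\delta$.*

*Proof.* By convexity, every such attack has leakage at most $r^2/(2\sigma^2)$ relative to the natural distribution. The mixture in Theorem 4.1 is again an attack through noise. ∎

**Proposition 4.6.**

1. *For every $I(n)\to\infty$, some binary classification task is $(0.49,1)$-vulnerable on $\mathbb N$ with leakage $I(n)$, yet each polynomial-size attack causes negligible error on some polynomial-size defender.*
2. *Some binary classification task is $(0.49,1)$-vulnerable on $\mathbb N$ with leakage $\ln2$, yet has no FTA with constant $c>0$ on a set of frequency $1$.*

*Proof.* Fix $k\le\log n$ and thresholds $t_1<\dots<t_k\le n^{O(\log n)}$, and put $t_{k+1}=\infty$. The environment holds uniform keys $K_1,\dots,K_k$ of $\lfloor\sqrt n\rfloor$ bits and uniform bits $e_0,\dots,e_k$. For each $j$, it also holds a random polynomial of degree less than $t_j$ over $\mathrm{GF}(2^{\lfloor\sqrt n\rfloor+1})$ whose constant term encodes $(K_j,e_{j-1})$.

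The first bit of an input marks it as ordinary or as an *address* $(a_1,\dots,a_k)$. Ordinary inputs have label $0$. An address has label $e_j$, where $j$ is the length of its longest common prefix with $(K_1,\dots,K_k)$.

A natural input is ordinary. It lists a random nonzero field element and the values of all the polynomials there. This is Shamir's (1979) secret sharing: fewer than $t_j$ samples reveal nothing about $(K_j,e_{j-1})$, while $t_j$ samples determine it by interpolation, except with negligible probability.

Let $A_j$ recover $K_1,\dots,K_j$ and complete them randomly to an address. Its size is $\mathrm{poly}(n,t_j)$, or $\mathrm{poly}(n)$ for $j=0$. Every defense with fewer than $t_{j+1}$ samples has error $\frac12-\mathrm{negl}(n)$ on it. Relative to the uniform mixture of $A_0,\dots,A_k$, its leakage is at most $\ln(k+1)$.

In the other direction, let $1\le j\le k$. An attack with fewer than $t_j$ samples guesses $K_j$ with negligible probability. A defender that recovers $K_1,\dots,K_j$ and $e_0,\dots,e_{j-1}$ therefore answers it with negligible error.

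For part 1, take $t_j=n^j$ and $k=\lfloor\min\{I(n),\log n\}\rfloor$.

For part 2, take $k=1$ and $t_1=n^{j(n)}$, where $2^{j(n)-1}$ is the largest power of two dividing $n$. Against size $n^b$, use $A_0$ if $j(n)>b$ and $A_1$ otherwise. An attack of size $n^a$ fails on the lengths with $j(n)=a+1$, which have positive density. ∎

## 5 Gaussian Data: Transferable Attacks at the Optimal Radius

### 5.1 Tasks and Main Theorem

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with $d\le\mathrm{poly}(n)$. A *Gaussian task* has a fixed environment and challenges $(u,z)$. In the natural distribution, $u$ has an arbitrary law and $z\sim\gamma$ is independent of it. The input is $G(u,z)$ for an arbitrary map $G$.

A *radius-$r$ attack* receives a natural $z$ and has oracle access to $G(u,\cdot)$ and $h(u,\cdot,\cdot)$. It outputs $z'$ with $\|z'-z\|\le r$, and the challenge becomes $(u,z')$. These attacks compute with real numbers: Gaussian draws, arithmetic, comparisons and evaluations of standard functions such as $\Phi^{-1}$ have unit cost. The reference is the natural distribution.

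Since the environment is fixed, every defender is a mixture of deterministic circuits, obtained by fixing its samples and coins. So it suffices to fool deterministic circuits.

We consider two kinds of task.

- In a *binary* task, the correct answer is a bit determined by $u$. The oracle $h$ then only tells the attacker the true label, which the attack preserves.
- In a *verifiable* task, $h(u,z,y)$ is computed from $G(u,z)$ and $y$ by a circuit of polynomial size $S_V$. For binary tasks put $S_V=0$.

For a deterministic model $f$, define

$$\mathrm{err}_r(f)=\mathbb E_u\,\Psi_r\Big(\Pr_{z\sim\gamma}[f\text{ errs on }(u,z)]\Big).$$

This is the bound that randomized smoothing certifies against shifts of norm $r$ chosen without seeing $z$ (Cohen et al., 2019). The theorem says that if no efficient model has a good certificate, then one attack defeats them all.

**Theorem 5.1.** *Consider a binary or verifiable Gaussian task, and let $0<\delta\le\frac12$.*

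*(a) Let $r,c,\delta$ be constants. Suppose that for every $b$ and all large $n$, every model of size $n^b$ has $\mathrm{err}_r\ge c$. Then there is a radius-$r$ $(c-\delta,1)$-FTA on a set of frequency at least $1-\delta$.*

*(b) Let $n,S,r,c,\delta$ be arbitrary. There is $k=O((r^2+\log(1/\delta))/\delta^2)$ such that, if every model of size $O(k(S+S_V))$ has $\mathrm{err}_r\ge c$, then one radius-$r$ attack of size*

$$(S+d)\cdot\tilde O(d)\cdot(e^{r^2}/\delta)^{O(1)}$$

*gives every defender of size $S$ error at least $c-\delta$.*

The size in (b) is linear in $S$, and stays polynomial for $r=O(\sqrt{\log n})$.

**Corollary 5.2.** *Suppose every model of the relevant size has natural error at least $\varepsilon$. Then Theorem 5.1 applies with*

1. *$c=\frac12\Psi_r(2\varepsilon)$, for binary tasks in which $u$ is a uniform bit and is the label;*
2. *$c=\Psi_r(\varepsilon)$, for verifiable tasks in which $u$ is constant.*

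*For all $\varepsilon$ and $r$, neither value can be increased, even for unbounded white-box attacks.*

We use the following facts. The function $\Psi_r$ is increasing and concave with $\Psi_r(0)=0$, and hence subadditive. It is $1$-Lipschitz in $r$. By Cauchy–Schwarz, $\Psi_r(p)\le e^{r^2/2}\sqrt p$.

### 5.2 An Optimal White-Box Attack with Bounded Leakage

**Lemma 5.3.** *Let $r\ge0$ and $0<\delta\le\frac12$. There are $C=(e^{r^2}/\delta)^{O(1)}$ and a randomized algorithm with the following properties. Given $z$ and a membership oracle for $A\subseteq\mathbb R^d$, it outputs $z'$ with $\|z'-z\|\le r$. For $z\sim\gamma$,*

$$\Pr[z'\in A]\ge\Psi_r(\gamma(A))-\delta,$$

*and $z'$ has a density with second moment at most $C$ under $\gamma$. The algorithm makes $C\cdot\tilde O(d)$ queries, with $O(d)$ operations per query.*

*Proof.* We obtain radius $r+\delta$ and loss $5\delta$. Running this with parameters $r-\delta/6$ and $\delta/6$ proves the lemma. If $r<\delta/6$, outputting $z$ suffices.

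We need one consequence of the Hermite expansion. Let $F$ take values in $[0,1]$, let $\xi,\Gamma$ be independent standard Gaussian vectors, and let $0\le t\le1$. Then

$$\mathbb E\big[F(t\xi+\sqrt{1-t^2}\,\Gamma)\mid\xi\big]=\mathbb EF+t\,\langle\mathbb E[F(\Gamma)\Gamma],\xi\rangle+e(\xi),\tag{1}$$

where $\|\mathbb E[F(\Gamma)\Gamma]\|\le1$, $\mathbb Ee=0$ and $\mathbb Ee^2\le t^4$. Indeed, the degree-$j$ part of $F$ is multiplied by $t^j$, and $\mathbb EF^2\le1$.

**Parameters.** Put

$$\kappa=\delta^2e^{-r^2},\qquad J=\Big\lceil\frac2{\kappa\delta}\Big\rceil,\qquad\Lambda=\ln\frac{2dJ}{\delta^3},$$

$$\tau=\frac{\kappa^7}{500\Lambda},\qquad m=\Big\lceil\frac\Lambda\tau\Big\rceil,\qquad K=\Big\lceil\frac{500\Lambda d}{\kappa^3}\Big\rceil.$$

Let $s_i=(1-\tau)^i$ and $a_i=\sqrt{\tau s_{i-1}}$. Then $\sum_{i=1}^ma_i^2+s_m=1$, $\ s_m\le\delta^3/(2dJ)$ and $m\tau\le2\Lambda$.

**Algorithm.**

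1. Sample standard Gaussians $\xi_1,\dots,\xi_m,\zeta_1$ conditioned on $\sum_ia_i\xi_i+\sqrt{s_m}\,\zeta_1=z$. When $z\sim\gamma$, they are independent standard Gaussians.
2. Estimate $p=\gamma(A)$ by the mean $\hat p$ of $K$ fresh samples. Put $\alpha_0=\Phi^{-1}(\hat p)\in[-\infty,\infty]$, $\rho_0=r$ and $Z_0=0$.
3. For $i=1,\dots,m$, choose a direction $b_i$. If $\Phi(\alpha_{i-1})\notin[\kappa,1-\kappa]$, let $b_i=0$. Otherwise estimate
$$g_i=\sqrt\tau\ \mathbb E_\Gamma\big[\mathbf 1_A(Z_{i-1}+\sqrt{s_{i-1}}\,\Gamma)\,\Gamma\big]$$
by the mean of $K$ fresh samples. Project the estimate onto the ball of radius $\sqrt\tau$ to get $\hat g_i$, and let $b_i=\hat g_i/\Phi'(\alpha_{i-1})$. In both cases, set
$$v_i=\rho_{i-1}b_i,\qquad\xi_i'=\xi_i+v_i,\qquad Z_i=Z_{i-1}+a_i\xi_i',$$
$$\alpha_i=\frac{\alpha_{i-1}+\langle b_i,\xi_i'\rangle}{\sqrt{1-\|b_i\|^2}},\qquad\rho_i=\rho_{i-1}\sqrt{1-\|b_i\|^2}.$$
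4. Draw fresh Gaussians $\zeta_2,\dots,\zeta_J$ and form the candidates $z_j=Z_m+\sqrt{s_m}\,\zeta_j$ for $j\in[J]$. Output the first that lies in $A$ and within distance $\delta$ of $z_1$. If there is none, output $z_1$.

When $\Phi(\alpha)\in[\kappa,1-\kappa]$, we have $\Phi'(\alpha)\ge\kappa/2$. So $\|b_i\|\le2\sqrt\tau/\kappa<1$, and the updates are well defined. There are at most $K(m+1)+J$ queries.

**Radius.** Since $\|v_i\|^2=\rho_{i-1}^2-\rho_i^2$, we have $\sum_i\|v_i\|^2\le r^2$. By Cauchy–Schwarz, $\|z_1-z\|=\|\sum_ia_iv_i\|\le r$. The output is within $\delta$ of $z_1$.

**Density.** Let $\mathbf Q$ be the joint law of the $\xi_i'$, the $\zeta_j$ and the estimation samples. Let $\mathbf P$ be the law under which all of them are independent standard Gaussians. Each $v_i$ is determined by the estimation samples and $\xi_1',\dots,\xi_{i-1}'$, so

$$\frac{d\mathbf Q}{d\mathbf P}=\exp\sum_i\big(\langle v_i,\xi_i'\rangle-\tfrac12\|v_i\|^2\big).$$

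Its square is $\exp(\sum_i\|v_i\|^2)$ times the same expression with drifts $2v_i$, which has mean $1$ under $\mathbf P$. Hence

$$\mathbb E_{\mathbf P}\big[(d\mathbf Q/d\mathbf P)^2\big]\le e^{r^2}.\tag{2}$$

Under $\mathbf P$, each $z_j$ has law $\gamma$. Under $\mathbf Q$, the candidates therefore have a common density with second moment at most $e^{r^2}$. The output is one of them, so its density has second moment at most $J^2e^{r^2}$.

**An exact martingale.** Substituting $\xi_i'=\xi_i+\rho_{i-1}b_i$ gives

$$\alpha_i+\rho_i=\frac{\alpha_{i-1}+\rho_{i-1}+\langle b_i,\xi_i\rangle}{\sqrt{1-\|b_i\|^2}}.$$

For standard Gaussian $\xi$ and $\|b\|<1$,

$$\mathbb E\,\Phi\Big(\frac{\alpha+\langle b,\xi\rangle}{\sqrt{1-\|b\|^2}}\Big)=\Phi(\alpha).$$

So $\Phi(\alpha_i+\rho_i)$ is a martingale under $\mathbf Q$. Using subadditivity of $\Psi_r$,

$$\mathbb E_{\mathbf Q}\Phi(\alpha_m+\rho_m)=\mathbb E\Psi_r(\hat p)\ge\Psi_r(p)-e^{r^2/2}K^{-1/4}\ge\Psi_r(p)-\delta.$$

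Put $N_i=\Phi(\alpha_i)$. Let $T$ be the first $i$ with $N_i\notin[\kappa,1-\kappa]$, or $m$ if there is none. Then $\alpha_m=\alpha_T$. If $N_T<\kappa$, then $\Phi(\alpha_m+\rho_m)\le\Psi_r(\kappa)\le\delta$. Therefore

$$\mathbf Q[N_T\ge\kappa]\ge\Psi_r(p)-2\delta.\tag{3}$$

**Tracking the true probability.** Let $M_i=\Pr_\Gamma[Z_i+\sqrt{s_i}\,\Gamma\in A]$. Under $\mathbf P$, both $M_i$ and $N_i$ are martingales. Condition on everything before $\xi_i'$, including $\hat g_i$, and suppose $i\le T$.

By (1) with $t=\sqrt\tau$, the increment $M_i-M_{i-1}$ equals $\langle g_i,\xi_i'\rangle$ plus a remainder with second moment at most $\tau^2$.

Next apply (1) to the indicator of $[-\alpha_{i-1},\infty)$, in the direction of $b_i$, with $t=\|b_i\|$. It shows that $N_i-N_{i-1}$ equals $\Phi'(\alpha_{i-1})\langle b_i,\xi_i'\rangle=\langle\hat g_i,\xi_i'\rangle$ plus a remainder with second moment at most $\|b_i\|^4\le16\tau^2/\kappa^4$.

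The estimates satisfy $\mathbb E\|\hat g_i-g_i\|^2\le\tau d/K$ and $\mathbb E(N_0-M_0)^2\le1/K$. Martingale increments are orthogonal, so

$$\mathbb E_{\mathbf P}(N_T-M_T)^2\le\frac1K+3m\Big(\frac{\tau d}K+\frac{17\tau^2}{\kappa^4}\Big)\le\frac{1+6+102}{500}\,\kappa^3\le\frac{\kappa^3}4.$$

Hence $\mathbf P[|N_T-M_T|>\kappa/2]\le\kappa$. By (2) and Cauchy–Schwarz,

$$\mathbf Q[|N_T-M_T|>\kappa/2]\le e^{r^2/2}\sqrt\kappa=\delta.\tag{4}$$

**Success.** By (3) and (4), with probability at least $\Psi_r(p)-3\delta$ we have $N_T\ge\kappa$ and $|N_T-M_T|\le\kappa/2$. Condition on such a history up to step $T$.

- If $N_T>1-\kappa$, there is no further drift. So $z_1\in A$ with probability $M_T\ge1-\frac32\kappa\ge1-\delta$.
- Otherwise $T=m$ and $M_m\ge\kappa/2$. All candidates miss $A$ with probability at most $(1-\kappa/2)^J\le\delta$.

By Markov's inequality and a union bound, some candidate is farther than $\delta$ from $z_1$ with probability at most $2dJs_m/\delta^2\le\delta$. The total loss is $5\delta$. ∎

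### 5.3 From One Set to All Defenders

The loss of an ensemble is real-valued, so we must attack all its level sets at once. For a requirement $g$, put

$$\mathcal R_r(g)=\mathbb E_u\Big[-2+\int_{-2}^2\Psi_r\big(\gamma\{z:g(u,z)>t\}\big)\,dt\Big].$$

The bracket is the distorted expectation of Wang (2000). Adding a constant to $g$ adds it to $\mathcal R_r(g)$. For $g$ with values in $[0,1]$, the bracket equals $\int_0^1\Psi_r(\gamma\{g>t\})\,dt$.

**Lemma 5.4.** *Given an oracle for a requirement $g$, a radius-$r$ attack achieves $\mathbb Eg(u,z')\ge\mathcal R_r(g)-\delta$. Its cost and second moment satisfy the bounds of Lemma 5.3, with a larger $C=(e^{r^2}/\delta)^{O(1)}$. Its leakage is at most $\ln C$.*

*Proof.* We obtain loss $5\delta$ when $1/\delta$ is an integer, which suffices. Put $t_j=-2+j\delta$ for $j=1,\dots,4/\delta$. Run Lemma 5.3 from the same $z$ on each set $\{g(u,\cdot)>t_j\}$, and output the result with the largest value of $g$. For each $u$,

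$$
\begin{aligned}
\mathbb Eg(u,z')&\ge-2+\delta\sum_j\Pr[g(u,z')>t_j]\\
&\ge-2+\delta\sum_j\Psi_r(\gamma\{g>t_j\})-4\delta\\
&\ge-2+\int_{-2}^2\Psi_r(\gamma\{g>t\})\,dt-5\delta.
\end{aligned}
$$

The last step uses that the integrand is nonincreasing and at most $1$.

The output density $w$ is at most the sum of the densities of the $4/\delta$ runs. So the second moment grows by a factor of at most $(4/\delta)^2$. By Jensen's inequality, $\mathbb E_\mu[w\ln w]\le\ln\mathbb E_\mu w^2$. ∎

**Proposition 5.5.** *There is $k=O((r^2+\log(1/\delta))/\delta^2)$ with the following property. Let $\mathcal G$ be a finite set of requirements, each computable at cost $O(S)$ with the attacker's oracles. Suppose the average of each tuple in $\mathcal G^k$ has $\mathcal R_r\ge0$. Then one radius-$r$ attack meets all of $\mathcal G$ within $\delta$. It has leakage $O(r^2+\log(1/\delta))$ and the size stated in Theorem 5.1(b).*

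*Proof.* Apply Lemma 5.4 to the average of each tuple, and then the second-moment case of Lemma 4.3, both with $\delta/3$. ∎

*Proof of Theorem 5.1.* Use the requirements $\ell_f-c$, for deterministic models $f$ of size at most $S$. Fix such models $f_1,\dots,f_k$, and let $\bar\ell$ be their average loss. We show that $\mathcal R_r(\bar\ell)\ge c$.

For a binary task, let $q(x)$ be the fraction of the $f_j$ that output $1$, and let $f^t=\mathbf 1[q>t]$. If $u$ has label $0$, then $\{\bar\ell>t\}$ is the error set of $f^t$. If $u$ has label $1$, then $\{\bar\ell>1-t\}=\{q<t\}$ is the error set of $f^t$, for all but finitely many $t$. Each $f^t$ has size $O(kS)$, so

$$\mathcal R_r(\bar\ell)=\int_0^1\mathrm{err}_r(f^t)\,dt\ge c.$$

For a verifiable task, let $f^*$ run all the $f_j$ and return a valid answer if it finds one. It has size $O(k(S+S_V))$ and errs only where $\bar\ell=1$. Hence $\mathcal R_r(\bar\ell)\ge\mathrm{err}_r(f^*)\ge c$.

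Proposition 5.5 now gives (b). Its leakage bound depends on neither $S$ nor $n$. Taking $S=n^b$ and applying Lemma 4.4 to mixtures of these attacks gives (a), after rescaling $\delta$. ∎

*Proof of Corollary 5.2.* In case 1, the two class-conditional errors of $f$ satisfy $\varepsilon_0+\varepsilon_1\ge2\varepsilon$. By subadditivity,

$$\mathrm{err}_r(f)=\tfrac12\big(\Psi_r(\varepsilon_0)+\Psi_r(\varepsilon_1)\big)\ge\tfrac12\Psi_r(2\varepsilon).$$

Case 2 is immediate.

For optimality, write $z_{(1)}$ for the first coordinate of $z$. In case 1, let $G(0,z)=0$ and $G(1,z)=\mathbf 1[z_{(1)}>\Phi^{-1}(2\varepsilon)]$. The best error is $\varepsilon$. Under any radius-$r$ attack, the classifier $f(x)=x$ errs only if $u=1$ and $z_{(1)}\le\Phi^{-1}(2\varepsilon)+r$.

In case 2, let $G(z)=\mathbf 1[z_{(1)}>\Phi^{-1}(\varepsilon)]$, with every answer valid on input $1$ and none on input $0$. Every model has error $\varepsilon$, and error at most $\Psi_r(\varepsilon)$ under attack. ∎

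### 5.4 Undetectable Attacks

Let $u$ be a uniform label, and let $P_y$ be the law of $G(y,z)$. A *test* is a circuit $T$ with one output bit, and $P(T)$ is its acceptance probability under $P$. The next theorem lets the attacker make each class imitate a distribution of its choice.

**Theorem 5.6.** *Let $Q_0,Q_1$ be distributions on inputs, and let $r\ge0$, $\beta\in[0,1]$ and $\delta>0$ be constants. Suppose that for every $b$, all large $n$, both labels $y$ and every test $T$ of size $n^b$,*

$$Q_y(T)\le\Psi_r(P_y(T))+\beta.$$

*Then there are a polynomial-size radius-$r$ attack and a set $N$ of frequency at least $1-\delta$ with the following property. If $P_y'$ is the law of the attacked input of class $y$, then*

$$|P_y'(T)-Q_y(T)|\le\beta+\delta$$

*for every $b$, all large $n\in N$, both $y$ and every test $T$ of size $n^b$.*

*Proof.* Fix $y$ and consider the task with $u=y$. Use the requirements $T(G(y,z))-Q_y(T)+\beta$, for tests $T$ of size at most $n^b$. If $\bar T$ is an average of $k$ such tests, then each $\mathbf 1[\bar T>t]$ is a polynomial-size test. Hence

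$$\mathcal R_r(\bar T)=\int_0^1\Psi_r(P_y[\bar T>t])\,dt\ge\int_0^1Q_y[\bar T>t]\,dt-\beta=\mathbb E_{Q_y}\bar T-\beta.$$

So Proposition 5.5 applies to each class. Combine the two attacks by branching on the label. The result has constant leakage, and it meets within $\delta$ every requirement

$$\mathbf 1[u=y]\,\big(T(G(u,z))-Q_y(T)+\beta\big).$$

Apply Lemma 4.4 and rescale $\delta$. This gives $P_y'(T)\ge Q_y(T)-\beta-\delta$. Negating $T$ gives the other direction. ∎

**Corollary 5.7.** *Let $P=\frac12(P_0+P_1)$, and fix $\varepsilon,\beta\in(0,\frac12)$. Suppose that for every $b$ and all large $n$, each test of size $n^b$ with $\min_yP_y(T)\le\varepsilon$ has $P(T)\le\beta$. Then there is a $(\frac12-\beta-\delta,\ \beta+\delta)$-FTA of radius $r=\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\beta)$, on a set of frequency at least $1-\delta$.*

*Proof.* Take $Q_0=Q_1=P$. If $P_y(T)\le\varepsilon$, then $P(T)\le\beta$. Otherwise $\Psi_r(P_y(T))\ge1-\beta$. So Theorem 5.6 applies, and it bounds the change in every flag rate by $\beta+\delta$. A classifier $f$ has error

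$$\tfrac12P_0'[f=1]+\tfrac12P_1'[f=0]\ge\tfrac12P[f=1]+\tfrac12P[f=0]-\beta-\delta=\tfrac12-\beta-\delta.\qquad∎$$

## 6 Token Streams: An Explicit Attack from One Surrogate

Let $Y$ be a uniform bit and $X\sim P_Y$, where $P_0,P_1$ are arbitrary distributions on $\Sigma^n$ for a finite alphabet $\Sigma$. Tokens are produced one at a time. An *online attacker* knows $Y$ and can sample continuations of any prefix. It may overwrite the current token, after which the stream continues from the modified prefix.

A *surrogate* is a function $p:\Sigma^n\to[0,1]$, with loss $L(p)=\mathbb E(Y-p(X))^2$. Let $\varepsilon_y=\mathbb E_{P_y}|y-p(X)|$, assumed positive, and let $\varepsilon=\frac12(\varepsilon_0+\varepsilon_1)\ge L(p)$. The attack on class $y$ produces the distribution

$$\nu_y(x)=P_y(x)\,|y-p(x)|/\varepsilon_y.$$

This is the law of a natural input, conditioned on a label sampled from the surrogate being wrong.

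For a classifier $f$, let $\eta(f)$ be the largest value of $L(p)-L(p+tg)$ over $t\in[-1,1]$ and $g\in\{1,\,2f-1\}$. It measures how much a constant shift, or the output of $f$, would improve the surrogate on clean data.

**Theorem 6.1.** *There is an online attack whose output on class $y$ has law exactly $\nu_y$. In expectation, it overwrites at most $\sqrt{\frac n2\ln(1/\varepsilon_y)}+1$ tokens and makes $O(n^3|\Sigma|/\varepsilon_y)$ calls to the surrogate and the sampler. Under this attack, every classifier $f$ has error at least*

$$\tfrac12-\sqrt{\eta(f)}/\varepsilon.$$

The error bound adapts the proof of the hardcore lemma by Trevisan, Tulsiani and Vadhan (2009). The matching step is from Beigi et al. (2025), and the cost bound is Marton's (1986) argument.

*Proof.* **Error.** For $g$ with values $\pm1$,

$$L(p)-L(p+tg)=2t\,\mathbb E[(Y-p)g]-t^2.$$

Hence $|\mathbb E[(Y-p)g]|\le\sqrt{\eta(f)}$ for both choices of $g$.

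Let $Q$ be the law of $(X,Y)$ reweighted by $|Y-p(X)|/\varepsilon$. Since $(2Y-1)|Y-p|=Y-p$,

$$\Pr_Q[f(X)\ne Y]=\frac12-\frac{\mathbb E[(Y-p)(2f-1)]}{2\varepsilon}\ge\frac12-\frac{\sqrt{\eta(f)}}{2\varepsilon}.$$

The attack's law has the same class-conditionals as $Q$, but a uniform label. The total variation distance between them is

$$\frac{|\varepsilon_1-\varepsilon_0|}{4\varepsilon}=\frac{|\mathbb E(Y-p)|}{2\varepsilon}\le\frac{\sqrt{\eta(f)}}{2\varepsilon}.$$

This proves the error bound.

**Attack.** At the current prefix, let $a$ and $a'$ be the next-token laws under $P_y$ and $\nu_y$. To sample from $a'$, draw continuations $x$ from $P_y$, accept each with probability $|y-p(x)|$, and take the next token of the first accepted one. Averaged over a prefix drawn from $\nu_y$, this takes at most $1/\varepsilon_y$ trials.

Put $K=n^2|\Sigma|$. Insert the observed token at a uniformly random position among $K-1$ fresh samples from $a$. Draw a second list of $K$ samples from $a'$. As a function of the two lists alone, choose a bijection that pairs as many equal tokens as possible. Output the partner of the observed token.

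The observed token's position is uniform and independent of the lists. So the output has law $a'$, and the whole stream has law $\nu_y$.

**Cost.** The probability of overwriting is the expected total variation distance between the empirical laws of the two lists. This is at most $\mathrm{TV}(a,a')+\sqrt{|\Sigma|/K}=\mathrm{TV}(a,a')+1/n$. By Pinsker's inequality, Jensen's inequality and the chain rule, the expected sum of $\mathrm{TV}(a,a')$ over the $n$ positions is at most

$$\sqrt{\tfrac n2\,\mathrm{KL}(\nu_y\|P_y)}\le\sqrt{\tfrac n2\ln(1/\varepsilon_y)}.\qquad∎$$

Suppose no polynomial-size predictor has loss below $L_\infty>0$, and $p$ is a polynomial-size surrogate with loss $L_\infty+\eta$. Then $\eta(f)\le\eta$ for every polynomial-size $f$, up to a negligible error from rounding $t$. Also $\varepsilon\ge L_\infty$ and $\varepsilon_y\ge\varepsilon-\sqrt{\eta(f)}$. This gives Theorem 4.

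## AI Disclosure

This paper, including its proofs, was written by an AI system. It has not been independently refereed.
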